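\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\wt}{\widetilde}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Power of Adaptive Factorization Mechanisms\\ for Private Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov, and Ullman proved that a factorization of the workload, fixed before any data is seen, is nearly optimal in the non-interactive local model of differential privacy. For the marginals of $d$ binary attributes, their lower bound is $2^{\Omega(\sqrt d)}$ users. We show that a factorization learned from the data halves the power of $d$.
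\begin{itemize}
\item In the interactive local model, all $3^d$ marginals can be released with small worst-case error using $2^{\wt O(d^{1/4})}$ users, who send one bit each. The best bound implied by earlier work is $2^{\wt O(d^{1/3})}$.
\item The running time is also $2^{\wt O(d^{1/4})}$. Even in the central model, this improves the $2^{\wt O(\sqrt d)}$ time of Thaler, Ullman, and Vadhan (ICALP 2012).
\end{itemize}
Both results come from a statistical query algorithm that, for any data distribution, builds a factorization whose entries lie in $[0,1]$ and approximate every marginal from above. We prove that the power $1/4$ is optimal for factorizations with entries in $[0,1]$. The construction also gives locally private learners of the same complexity for conjunctions, in the agnostic setting, and for polynomial-size DNF formulas.
\end{abstract}

\section{Introduction}

A \emph{marginal query} asks what fraction of the individuals in a dataset have prescribed values on a prescribed set of attributes. These are the entries of contingency tables, and releasing them under differential privacy~\cite{DMNS06} has been a basic test case for the field since its early days~\cite{BCD07,GHRU11,HRS12,TUV12,CTUW14}.

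For $d$ binary attributes, two lines of work arrive at the same bound. Thaler, Ullman, and Vadhan~\cite{TUV12} release all marginals with sample complexity and running time $2^{\wt O(\sqrt d)}$, by approximating each query with a polynomial of degree $O(\sqrt d)$. This is an instance of the approximate factorization mechanism. Edmonds, Nikolov, and Ullman~\cite{ENU20} showed that this mechanism is approximately optimal for every workload in the non-interactive local model. They deduced that marginals need $2^{\Omega(\sqrt d)}$ users in that model.

These factorizations are chosen in advance, so they must be accurate on every possible data point. An interactive mechanism can examine the population first, and then choose a factorization that only has to be accurate for that population. This suggests the following question.
\begin{quotation}
\noindent\emph{How much smaller can a factorization of the marginals be when it is fitted to the data, and can such a factorization be found privately and efficiently?}
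\end{quotation}
We give a two-part answer.
\begin{enumerate}
\item For approximations with values in $[0,1]$, the best factorization norm on the hardest data distribution is $2^{\wt\Theta(d^{1/4})}$.
\item A factorization of this size can be found in the local model, with sample complexity and running time $2^{\wt O(d^{1/4})}$ and no assumption on the data.
\end{enumerate}

\subsection{Background: Marginals and Factorization Mechanisms}

\mypar{Marginals}
Let $Q_d$ be the set of the $3^d$ conjunctions of literals on $\{0,1\}^d$. For a function $f$ and a distribution $\mu$, write $f(\mu)=\E_{x\sim\mu}f(x)$. A dataset of $n$ points is identified with its empirical distribution $\mu$. A mechanism outputs a summary, from which an answer $\widehat q$ can be computed for each $q\in Q_d$. It has \emph{error} $\alpha$ if $\E\max_{q\in Q_d}|\widehat q-q(\mu)|\le\alpha$ on every dataset.

\mypar{Factorizations}
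The workload matrix has entries $W_{q,x}=q(x)$. The norm $\gamma_2(\wt W)$ is the minimum, over factorizations $\wt W=RA$, of the largest Euclidean norm of a row of $R$ times the largest Euclidean norm of a column of $A$. We think of the rows of $A$ as \emph{features} of a data point. The mechanism of~\cite{ENU20} takes $\wt W$ entrywise close to $W$, estimates the means of the features, and multiplies by $R$. We will only require each row of $\wt W$ to be close to the corresponding row of $W$ in $L_1(\mu)$.

\mypar{The Interactive Local Model}
In a \emph{sequentially interactive} $\eps$-LDP mechanism, each user sends at most one message. It is produced by an $\eps$-differentially private randomizer, which may be chosen after seeing earlier messages. Such mechanisms can simulate statistical query (SQ) algorithms~\cite{Kea98,KLNRS08}.

\subsection{Our Results}

Throughout, $\alpha,\eps\in(0,1]$, and $B(d,\alpha)$ denotes a bound of the form
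\[
B(d,\alpha)=\exp\bigl(O(d^{1/4})\cdot\log^{O(1)}(2d)\cdot\log^2(2/\alpha)\bigr).
\]
The implied constants are absolute. In particular, $B(d,\alpha)=2^{\wt O(d^{1/4})}$ whenever $\alpha\ge1/\mathrm{poly}(d)$.

\subsubsection{Marginals in the Local and Central Models}

\begin{theorem}\label{thm:local}
There is a sequentially interactive $\eps$-LDP mechanism that answers $Q_d$ with error $\alpha$ whenever $n\ge B(d,\alpha)/\eps^2$. Each user sends at most one bit. Producing the summary, and computing any one answer from it, takes time $B(d,\alpha)/\eps^2$.
\end{theorem}

The closest earlier result is due to Diakonikolas, Kane, and Ren~\cite{DKR25}, who gave an SQ algorithm of complexity $2^{\wt O(d^{1/3})}$ for agnostically learning disjunctions. Together with the reduction from query release to agnostic learning in~\cite{GHRU11} and the simulation in~\cite{KLNRS08}, it gives a local mechanism with $2^{\wt O(d^{1/3})}$ users. That reduction maintains a distribution on all of $\{0,1\}^d$, so it does not give a subexponential running time.

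A curator can run a local mechanism itself, which gives the following.

\begin{corollary}\label{cor:central}
For constant $\eps$ and $\alpha$, there is an $\eps$-differentially private algorithm that releases all marginals with error $\alpha$, and whose sample complexity and running time are $2^{\wt O(d^{1/4})}$.
\end{corollary}

The best published running time we know for this task is $2^{\wt O(\sqrt d)}$~\cite{TUV12}. Hardt, Rothblum, and Servedio~\cite{HRS12} achieve time $2^{\wt O(d^{1/3})}$ under the weaker requirement that most queries from a given distribution are answered accurately. The algorithms of~\cite{CTUW14} are slower, but work on much smaller datasets.

The mechanism of Theorem~\ref{thm:local} uses many rounds of interaction. Polynomially many suffice if the server may use exponential time.

\begin{theorem}\label{thm:rounds}
The error and sample complexity of Theorem~\ref{thm:local} can be achieved in $O(d^3/\alpha^2)$ rounds, by a mechanism whose summary is a synthetic distribution on $\{0,1\}^d$.
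\end{theorem}

\subsubsection{Adaptive Factorizations}

The mechanisms are built on the next theorem, which is our main technical result.

\begin{theorem}\label{thm:fact}
There is an SQ algorithm that, given access to any distribution $\mu$ on $\{0,1\}^d$, constructs at most $B=B(d,\alpha)$ features $\phi_j:\{0,1\}^d\to\{0,1\}$ with the following property. Given any $q\in Q_d$, one can compute, without further access to $\mu$, a vector $a_q$ with $\|a_q\|_1\le B$ such that $\wt q=\sum_ja_{q,j}\phi_j$ satisfies
\[
q(x)\le\wt q(x)\le1\quad\text{for all }x,
\qquad\text{and}\qquad
\wt q(\mu)\le q(\mu)+\alpha .
\]
The number of statistical queries, their inverse tolerance, the running time, and the time to compute $a_q$ or to evaluate a feature or a statistical query are all at most $B$.
\end{theorem}

The matrix $\wt W_{q,x}=\wt q(x)$ has $\gamma_2(\wt W)\le B^{3/2}$. This is optimal up to logarithmic factors in the exponent.

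\begin{theorem}\label{thm:lb}
For all large $d$ there is a distribution $\mu$ on $\{0,1\}^d$ with the following property. If $\wt W$ has entries in $[0,1]$ and $\E_{x\sim\mu}|\wt W_{q,x}-q(x)|\le1/100$ for all $q\in Q_d$, then $\gamma_2(\wt W)\ge2^{\Omega(d^{1/4})}$.
\end{theorem}

\begin{remark}
We do not determine the sample complexity of marginals in the interactive local model. Theorem~\ref{thm:lb} limits bounded factorizations only, and the best lower bounds we know for arbitrary mechanisms are of the form $d^{\Omega(\log(1/\alpha))}$; see~\cite{Fel12,GHRU11}. Our constants are also far too large for practical use.
\end{remark}

\subsubsection{Learning in the Local Model}

\begin{theorem}\label{thm:learn}
Under every distribution, conjunctions can be agnostically learned to excess error $\alpha$ by an SQ algorithm of complexity $B(d,\alpha)$. DNF formulas with $t$ terms can be PAC learned to error $\alpha$ by an SQ algorithm of complexity $B(d,\alpha/t)$. The same bounds, divided by $\eps^2$, hold for the sample complexity and running time in the sequentially interactive $\eps$-LDP model.
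\end{theorem}

Even without privacy, the corresponding bounds in~\cite{DKR25} and~\cite{KS04} are $2^{\wt O(d^{1/3})}$. For DNF, no fixed set of features can improve on that power of $d$~\cite{RS10}. Patel~\cite{Pat26} recently gave a faster SQ learner for a subclass of DNF formulas with one term in each of a fixed collection of disjoint blocks.

\subsection{Techniques}

Write a data point as the set $x$ of literals that it falsifies, and a conjunction as its set $S$ of literals. The conjunction holds exactly when $x\cap S=\emptyset$. Suppose $S$ lies in a known set $L$, and $|x\cap L|\le s$. Then a polynomial of degree $O(\sqrt s)$ decides disjointness. If $x$ avoids $S$ with noticeable probability, then $\wt O(\kappa)$ bits of information about $S$ give such an $L$ with $s\approx d/\kappa$. Balancing $\kappa$ against $\sqrt{d/\kappa}$ gives $d^{1/3}$. This is the approach of~\cite{DKR25}, and the shrinking step goes back to Babai, Frankl, and Simon~\cite{BFS86}.

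\mypar{Covers that are never transmitted}
We cover $S$ by $\wt O(\sqrt d)$ sets from a small dictionary, chosen so that a typical $x$ has total intersection $\wt O(\sqrt d)$ with them. There are too many such covers to enumerate. However, each size $|x\cap J|$, for $J$ in the dictionary, can be made a feature. We show that a polynomial of degree $\wt O(d^{1/4})$ in these features and the attributes decides disjointness. The polynomial imitates Ambainis's quantum search with variable times~\cite{Amb10}.

\mypar{Finding the dictionary}
We first split the population into cells. Within a cell, conditioning on a few elements of $x$ barely changes the law of another random element. This is a worst-case form of the pinning lemma~\cite{RT12}, close in spirit to entropic independence~\cite{AJK22}. We then use hypercontractivity to show that the centered moments of order $p\approx\log(d/\alpha)$ are exponentially small on average. On the other hand, if $x$ avoids $S$ with probability $2^{-p}$, these moments are large on $S^p$. We locate the discrepancy one coordinate at a time, much as in the container method~\cite{BMS15,ST15} and in sifting~\cite{KM23}. The outcome is a small set, named by fewer than $p$ coordinates, that captures a disproportionate share of $S$.

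\mypar{Relation to quantum communication}
The power $1/4$ first appeared in work of Bottesch, Gavinsky, and Klauck~\cite{BGK15}, who give the bound $\wt\Theta(d^{1/4})$ for the constant-error quantum communication complexity of disjointness under product distributions. Their protocol requires both input distributions to be known, and its cost is polynomial in the inverse error. Our construction is independent of theirs. It handles all queries at once, accesses $\mu$ only through statistical queries, and has polylogarithmic dependence on $1/\alpha$ in the exponent. Theorem~\ref{thm:lb} parallels their lower bound, and its proof follows Razborov's polynomial method~\cite{Raz03}.

\section{Preliminaries}

\subsection{Inequalities}

We write $\log$ for the logarithm in base two. The divergence $\KL$ uses natural logarithms. Besides Pinsker's inequality, we use
\begin{equation}\label{eq:dv}
\lambda(U)\le\KL(\lambda\|m)+2m(U)
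\end{equation}
for distributions $\lambda,m$ and an event $U$. This is the variational inequality $\E_\lambda f\le\KL(\lambda\|m)+\ln\E_me^f$ applied to the indicator of $U$. We also use the hypercontractive inequality (see~\cite{OD14}): for $f:\{\pm1\}^r\to\R$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:hyper}
\sum_{I\subseteq[r]}\gamma^{|I|}\widehat f(I)^2\le\|f\|_{1+\gamma}^2 .
\end{equation}
Running times count elementary operations on real numbers.

\subsection{Differential privacy and statistical queries}

A randomized algorithm is $\eps$-differentially private if replacing one data point changes the probability of any event by a factor of at most $e^\eps$. A \emph{statistical query} with tolerance $\tau$ is a function $f$ with values in $[-1,1]$. A valid answer is any number within $\tau$ of $f(\mu)$. The next lemma is the simulation of~\cite{KLNRS08}, stated for a fixed dataset. We recall the proof in Appendix~\ref{ap:sim}.

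\begin{lemma}\label{lm:sim}
Suppose an algorithm makes $T$ statistical queries with tolerance $\tau$. A sequentially interactive $\eps$-LDP mechanism can give valid answers to all of them with probability $1-\delta$, provided the number of users is at least a bound of order $T\log(2T/\delta)/(\eps^2\tau^3)$. Here $\mu$ may be the empirical distribution of a fixed dataset, or a distribution from which the users are drawn independently. Each user sends at most one bit, and queries asked together are answered in one round.
\end{lemma}

\subsection{Sets and parameters}\label{sec:params}

Let $u$ be the least integer above a sufficiently large absolute constant for which $N=u^{12}\ge2d$. We use without comment inequalities that hold for all large $N$. Identify the $2d$ literals with elements of $[N]$. A data point is then a set $x\subseteq[N]$, and a conjunction is a function $q_S(x)=\I[x\cap S=\emptyset]$. Put
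\[
\kappa=u^3=N^{1/4},\qquad p=2\lceil\log(N/\alpha)\rceil,\qquad\beta=2^{-p},\qquad r=up .
\]
Any quantity of the form $\exp(\kappa p^2\log^{O(1)}N)$ is bounded by $B(d,\alpha)$.

\section{Covering a Conjunction by Clusters}

In this section $L\subseteq[N]$, and $\nu$ is a distribution on subsets of $L$ of size exactly $s$, where $s>\sqrt N$. Under a regularity condition, we construct a dictionary that covers every set which $\nu$ avoids with probability at least $\beta$.

\subsection{Regular Distributions}

Let $C$ be a tuple of elements of $L$. It may be empty or contain repetitions, and $|C|$ is its length. Write $\nu[C]$ for the probability that $x\sim\nu$ contains every entry of $C$. When $\nu[C]>0$, define
\[
\nu_C(i)=\frac{\nu[C,i]}{s\,\nu[C]},\qquad i\in L .
\]
This is the law of a uniformly random element of $x$, given that $x$ contains $C$. A \emph{model} is a distribution $m$ on $L$ with $m(i)\ge N^{-3}$ for all $i$.

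\begin{definition}\label{def:reg}
The pair $(\nu,m)$ is \emph{regular} if, for both $j=1$ and $j=u$,
\[
|C|\le jp\ \text{ and }\ \nu[C]\ge N^{-4jp}
\qquad\Longrightarrow\qquad
\KL(\nu_C\|m)\le j/\kappa .
\]
\end{definition}

Our algorithm sees $\nu$ through a \emph{table}. This is a list of estimates $\wt\nu[C]$, for all $|C|\le r+1$, each with error at most $\xi=N^{-10r}$. Put $\wt\nu_C(i)=\wt\nu[C,i]/(s\wt\nu[C])$. If $|C|\le r$ and $\wt\nu[C]\ge N^{-4r}/2$, then
\begin{equation}\label{eq:table}
|\wt\nu_C(i)-\nu_C(i)|\le2\xi/\wt\nu[C]\le N^{-4}.
\end{equation}

Every distribution can be split into regular pieces. The proof is an entropy increment argument, given in Appendix~\ref{ap:part}.

\begin{lemma}\label{lm:part}
Let $\zeta=\beta N^{-2-30p\kappa\ln N}$. Suppose we are given $L\subseteq[N]$, a set $R_0$ of data points, and a number $0<\omega\le\mu(R_0)$. With $N^{O(r)}/\zeta$ statistical queries of tolerance $\xi\zeta\omega/4$, and polynomially more operations, one can find disjoint \emph{cells} $R\subseteq R_0$ such that:
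\begin{enumerate}
\item the cells cover all but a $3\beta$ fraction of $\mu(R_0)$, and each has $\mu(R)\ge\zeta\mu(R_0)$;
\item on each cell, $|x\cap L|$ has a constant value $s$;
\item each cell with $s>\sqrt N$ comes with a model $m$ and a table for the law $\nu$ of $x\cap L$ given $x\in R$, and $(\nu,m)$ is regular.
\end{enumerate}
Given that $x\in R_0$, the cell containing $x$ can be found within the same time bound.
\end{lemma}

For the rest of the section, fix a regular pair $(\nu,m)$ and a table. A first consequence of regularity is that the model controls intersection sizes.

\begin{lemma}\label{lm:tail}
For every $U\subseteq L$, with probability at least $1-2\beta$ over $x\sim\nu$ we have $|x\cap U|\le(4m(U)+2/\kappa)\,s$.
\end{lemma}
\begin{proof}
Let $a=2m(U)+1/\kappa$. We have $\E(|x\cap U|/s)^p=\sum_{c\in U^p}\nu[c]/s^p$. The tuples with $\nu[c]<N^{-4p}$ contribute at most $N^{-3p}\le a^p$. For any other tuple, $\nu[c]/s^p=\prod_j\nu_{c_{<j}}(c_j)$, and every prefix $C$ has $\nu[C]\ge N^{-4p}$. Regularity and~\eqref{eq:dv} give $\nu_C(U)\le a$ for these prefixes. Summing over one coordinate at a time, these tuples contribute at most $a^p$. Markov's inequality now gives $\Pr[|x\cap U|>2as]\le2\cdot2^{-p}$.
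\end{proof}

\subsection{Bounding Centered Moments}

Define $X_i=\I[i\in x]/(s\,m(i))$. Since $|x|=s$, we have $\E_{i\sim m}X_i=1$ for each fixed $x$. For a tuple $c$, put
\[
\Lambda(c)=\E_{x\sim\nu}\prod_jX_{c_j}=\frac{\nu[c]}{\prod_j\bigl(s\,m(c_j)\bigr)},
\qquad
T(c)=\E_{x\sim\nu}\prod_j(X_{c_j}-1).
\]
We will use two facts about $\Lambda$, the second valid when $\nu[c]>0$:
\begin{equation}\label{eq:chain}
\Lambda(c)\le N^{3|c|}\,\nu[c],
\qquad
\Lambda(c)=\prod_j\frac{\nu_{c_{<j}}(c_j)}{m(c_j)} .
\end{equation}

\begin{lemma}\label{lm:moment}
$\E_{c\sim m^p}|T(c)|\le N^{-p/30}$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(3\log N)$. We first show that
\begin{equation}\label{eq:renyi}
\E_{c\sim m^r}\Lambda(c)^{1+\gamma}\le9^p .
\end{equation}
On $[1,N^3]$ the derivative of $z^{1+\gamma}$ is at most $3$. Hence $z^{1+\gamma}\le z+2(z-1)_+$ on $[0,N^3]$. Suppose $|C|<r$ and $\nu[C]\ge N^{-4r}$, and put $g=\nu_C/m$. Regularity with $j=u$ gives $\KL(\nu_C\|m)\le u^{-2}$, so $\E_m(g-1)_+\le1/u$ by Pinsker's inequality. Thus $\E_mg^{1+\gamma}\le1+2/u$. By~\eqref{eq:chain}, the tuples with $\nu[c]\ge N^{-4r}$ contribute at most $(1+2/u)^r\le e^{2p}$ to~\eqref{eq:renyi}, and all other tuples have $\Lambda(c)\le1$. Since $e^{2p}+1\le9^p$, this proves~\eqref{eq:renyi}.

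Now draw $2r$ independent elements $c_j^+,c_j^-$ from $m$, for $j\in[r]$. Define a function on $\{\pm1\}^r$ by
\[
f(z)=\Lambda(c_1^{z_1},\dots,c_r^{z_r})
=\E_x\prod_{j=1}^r\Bigl(\frac{X_{c_j^+}+X_{c_j^-}}2+z_j\frac{X_{c_j^+}-X_{c_j^-}}2\Bigr).
\]
The coefficient $\widehat f(I)$ takes the difference for $j\in I$ and the sum for $j\notin I$. Fix $I$ of size $p$, fix $(c_j^+)_{j\in I}$, and average over all the other elements. Because $\E_{i\sim m}X_i=1$, the average of $\widehat f(I)$ is $2^{-p}T((c_j^+)_{j\in I})$. Therefore
\[
\E_{c\sim m^p}|T(c)|\le2^p\,\E|\widehat f(I)| .
\]
There are $\binom rp\ge u^p$ choices of $I$. By Cauchy--Schwarz and~\eqref{eq:hyper}, the average of $|\widehat f(I)|$ over these choices is at most $(\gamma u)^{-p/2}\|f\|_{1+\gamma}$. By Jensen's inequality and~\eqref{eq:renyi}, $\E\|f\|_{1+\gamma}\le9^p$. Altogether,
\[
\E_{c\sim m^p}|T(c)|\le\bigl(18\sqrt{3\log N}\cdot N^{-1/24}\bigr)^p\le N^{-p/30}.\qedhere
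\]
\end{proof}

\subsection{The Dictionary}

For $c\in L^p$ we have $T(c)=\sum_{I\subseteq[p]}(-1)^{p-|I|}\Lambda(c_I)$. So the table gives an estimate $\wt T(c)$ with error at most $2^pN^{3p}\xi\le N^{-p}$. Define a distribution $\rho$ on $L^p$ by
\[
\rho(c)=\frac1Z\,m^p(c)\,\bigl(|\wt T(c)|+N^{-p}\bigr),
\]
where $Z$ is the normalizing constant. For $|C|<p$, let $\rho_C$ be the conditional law of the next coordinate given the prefix $C$. By Lemma~\ref{lm:moment},
\begin{equation}\label{eq:rho}
Z\le N^{-p/30}+2N^{-p}\le N^{-p/32},
\qquad
|T(c)|\le Z\prod_{j=1}^p\frac{\rho_{c_{<j}}(c_j)}{m(c_j)} .
\end{equation}

The dictionary has two kinds of sets, both indexed by tuples $C$ with $|C|<p$.
\begin{itemize}
\item A \emph{container} is a set $H=\{i:\rho_C(i)\ge N^{1/160}m(i)\}$. It satisfies $m(H)\le N^{-1/160}$.
\item A \emph{cluster of level $v$} is a set $J=\{i:\wt\nu_C(i)\ge v\,m(i)\}$ that satisfies $m(J)\le1/(\kappa v)$. Here we require $\wt\nu[C]\ge N^{-4p}/2$, and $v$ is a power of two in $[8,16N/s]$.
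\end{itemize}
There are at most $N^{p+1}$ sets of each kind. They can be computed from $m$ and the table in time $N^{O(p)}$.

Let $L_0=\{i\in L:m(i)<1/(16N)\}$, so that $m(L_0)\le1/16$. Let $\eta=2^{-960}$.

\begin{lemma}\label{lm:cluster}
Let $S\subseteq L\setminus L_0$ be nonempty, with $\Pr_{x\sim\nu}[x\cap S=\emptyset]\ge\beta$. Let $\sigma$ be $m$ conditioned on $S$. Then either some container has $\sigma(H)\ge\eta$, or some cluster of some level $v$ has $\sigma(J)\ge\eta/(v\log N)$.
\end{lemma}
\begin{proof}
Since $p$ is even,
\begin{equation}\label{eq:large}
\E_{c\sim\sigma^p}T(c)=\E_x\Bigl(\frac{|x\cap S|}{s\,m(S)}-1\Bigr)^p\ge2^{-p}.
\end{equation}

We combine two upper bounds on $|T(c)|$. Write $h_j=\rho_{c_{<j}}/m$. For $I\subseteq[p]$, write $g_{I,j}=\nu_C/m$ if $j\in I$ and the tuple $C=c_{I\cap[j-1]}$ has $\nu[C]\ge N^{-4p}$. In all other cases, let $g_{I,j}$ be the constant function $1$. The functions $h_j$ and $g_{I,j}$ depend only on $c_{<j}$. By~\eqref{eq:chain}, $\Lambda(c_I)$ either equals $\prod_jg_{I,j}(c_j)$ or is at most $N^{-p}$. Hence
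\[
|T(c)|\le2^pN^{-p}+\sum_I\prod_jg_{I,j}(c_j).
\]
Let $\theta=320/\log N$, which lies in $(0,1)$. Using~\eqref{eq:rho} and $\min(a,b)\le a^\theta b^{1-\theta}$, we obtain
\[
|T(c)|\le2^pN^{-p}+Z^\theta\sum_I\prod_jh_j(c_j)^\theta\,g_{I,j}(c_j)^{1-\theta}.
\]
Here $2^pN^{-p}\le2^{-p}/2$ and $Z^\theta\le2^{-10p}$. By~\eqref{eq:large}, there is an $I$ for which
\[
\E_{c\sim\sigma^p}\prod_jh_j(c_j)^\theta\,g_{I,j}(c_j)^{1-\theta}\ge\tfrac12\cdot2^{8p}\ge128^p .
\]
Integrating out one coordinate at a time, we find an index $j$ and a prefix $c_{<j}$ such that $h=h_j$ and $g=g_{I,j}$ satisfy
\begin{equation}\label{eq:step}
\E_\sigma\bigl[h^\theta g^{1-\theta}\bigr]\ge128 .
\end{equation}

Let $H=\{h\ge N^{1/160}\}$, which is a container. Outside $H$ we have $h^\theta\le4$, and everywhere we have $h^\theta\le N^{3\theta}=1/\eta$. Since $g^{1-\theta}\le\max(1,g)$,
\[
h^\theta g^{1-\theta}\le64+\frac{16}\eta\,\I_H+\frac1\eta\,g\,\I[g\ge16].
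\]
If $\sigma(H)\ge\eta$, we are done. Otherwise~\eqref{eq:step} gives $\E_\sigma[g\,\I[g\ge16]]\ge48\eta$. In particular $g$ is not the constant $1$, so $g=\nu_C/m$ for some $C$ with $|C|<p$ and $\nu[C]\ge N^{-4p}$.

On $S$ we have $g(i)\le1/(s\,m(i))\le16N/s\le N$. Split the values of $g$ that are at least $16$ into at most $\log N$ intervals $[2v,4v)$. For some power of two $v\in[8,16N/s]$ we get
\[
\sigma(g\ge2v)\ge\frac{12\eta}{v\log N}.
\]
Let $J=\{i:\wt\nu_C(i)\ge v\,m(i)\}$. By~\eqref{eq:table}, $|\wt\nu_C(i)-\nu_C(i)|\le m(i)/4$. So $J$ contains $\{g\ge2v\}$, and on $J$ we have $g\ge v-1/4\ge e^2$.

It remains to bound $m(J)$. The function $\psi(z)=z\ln z-z+1$ is nonnegative, and on $J$ we have $\psi(g)\ge g+1\ge v$. Therefore
\[
v\,m(J)\le\E_m\psi(g)=\KL(\nu_C\|m)\le1/\kappa ,
\]
and $J$ is a cluster of level $v$.
\end{proof}

\subsection{The Cover}

Call $L'\subseteq L$ \emph{admissible} if $m(L')\le1/10$ and $L'$ is the union of $L_0$, at most $(2\log N)/\eta$ containers, and at most $\kappa$ clusters. There are $N^{O(p\kappa)}$ admissible sets. By Lemma~\ref{lm:tail}, each satisfies
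\begin{equation}\label{eq:halve}
\Pr_{x\sim\nu}\bigl[|x\cap L'|\le s/2\bigr]\ge1-2\beta .
\end{equation}

\begin{lemma}\label{lm:cover}
There is a deterministic procedure that takes $S\subseteq L$, runs in time $N^{O(p)}$, and either accepts or rejects. It rejects only if $\Pr_{x\sim\nu}[x\cap S=\emptyset]<\beta$. If it accepts, it outputs an admissible set $L'$ and clusters $J_1,\dots,J_w$ such that:
\begin{enumerate}
\item $S\subseteq L'\cup J_1\cup\dots\cup J_w$ and $w=O(\sqrt N\log^2N)$;
\item with probability at least $1-2\beta$, we have $\sum_b|x\cap(J_b\setminus L')|=O(\sqrt N\log^5N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $S'=S\setminus L_0$. While $S'$ is nonempty, search the dictionary for a set satisfying the conclusion of Lemma~\ref{lm:cluster} for $S'$, and remove its elements from $S'$. If there is no such set, reject. In that case $x$ avoids $S'$, and hence $S$, with probability less than $\beta$.

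Each step multiplies $m(S')$ by at most $1-\varphi$, where $\varphi=\eta$ for a container and $\varphi=\eta/(v\log N)$ for a cluster of level $v$. Before the last step we still have $m(S')\ge1/(16N)$. Therefore the values $\varphi$ sum to at most $\ln(16N)+1\le2\log N$. So at most $(2\log N)/\eta$ containers are chosen, and the levels of the chosen clusters $J_1,\dots,J_w$ satisfy $\sum_b1/v_b=O(\log^2N)$. Let $U=\bigcup_bJ_b$. From $v_b\le16N/s$ and $m(J_b)\le1/(\kappa v_b)$, we get
\[
w=O\Bigl(\frac{N\log^2N}s\Bigr),\qquad m(U)=O\Bigl(\frac{\log^2N}\kappa\Bigr).
\]
Since $s>\sqrt N$, this gives the stated bound on $w$.

The clusters may overlap. Call an element \emph{crowded} if it lies in more than $M=2w(\ln N)/\kappa$ of them. By averaging, for any set of crowded elements, some $J_b$ contains at least a $2(\ln N)/\kappa$ fraction of that set. Since $N(1-2(\ln N)/\kappa)^\kappa<1$, we can greedily pick at most $\kappa$ of the clusters so as to cover all crowded elements. Let $L'$ be the union of these clusters, the chosen containers, and $L_0$. Then
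\[
m(L')\le\tfrac1{16}+O(N^{-1/160}\log N)+m(U)\le\tfrac1{10},
\]
so $L'$ is admissible. Finally, by Lemma~\ref{lm:tail}, with probability at least $1-2\beta$,
\[
\sum_b|x\cap(J_b\setminus L')|\le M\,|x\cap U|
=O\Bigl(\frac{N\log^3N}{s\kappa}\cdot\frac{s\log^2N}\kappa\Bigr)=O(\sqrt N\log^5N).\qedhere
\]
\end{proof}

\section{Interactive Local DP: Marginals}

We now turn covers into bounded polynomials, assemble the polynomials into a factorization, and derive the mechanisms.

\subsection{From Covers to Polynomials}

For a set $J$ and a power of two $h$ with $1\le h\le2N$, let
\[
e_{J,h}(x)=\I\bigl[h/2<|x\cap J|\le h\bigr].
\]
The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lm:poly}
Let $S\subseteq J_1\cup\dots\cup J_w$, and let $1\le w\le\Sigma\le N$. For some $D=O(\sqrt\Sigma\,p\log^2N)$, one can compute in time $N^{O(D)}$ a polynomial $P$ in the variables $\I[i\in x]$ and $e_{J_b,h}(x)$, of degree at most $D$ and weight $N^{O(D)}$, such that:
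\begin{enumerate}
\item $0\le P(x)\le1$ for all $x$, and $P(x)=1$ if $x\cap S=\emptyset$;
\item $P(x)\le\beta$ if $x\cap S\ne\emptyset$ and $\sum_b|x\cap J_b|\le\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\in(0,1]$, let $k=\lceil a^{-1/2}\rceil$, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
A_a(z)=1-\Bigl(\frac{\mathsf T_k(1+a-z)}{\mathsf T_k(1+a)}\Bigr)^2 .
\]
Recall that $|\mathsf T_k|\le1$ on $[-1,1]$, that $\mathsf T_k$ increases on $[1,\infty)$, and that $\mathsf T_k(1+a)\ge1+ak^2\ge2$. Thus $A_a(0)=0$, $A_a$ maps $[0,1]$ into $[0,1]$, and $A_a\ge3/4$ on $[a,1]$. Its degree is $2k$ and its weight is $2^{O(k)}$. Let $A_a^\circ$ be the polynomial $A_a(z)/z$.

For each pair of powers of two $h\le2N$ and $\ell\le w$ with $\ell h\le2\Sigma$, define
\[
E_h=\frac1w\sum_be_{J_b,h},\qquad
F_h=\frac1w\sum_bA_{1/h}\Bigl(\frac{e_{J_b,h}\cdot|x\cap J_b\cap S|}h\Bigr),\qquad
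G_{h,\ell}=F_h\cdot A^\circ_{\ell/w}(E_h).
\]
The argument of $A_{1/h}$ always lies in $[0,1]$, so $0\le F_h\le E_h\le1$. If $E_h=0$, then $G_{h,\ell}=0$. Otherwise $G_{h,\ell}=(F_h/E_h)\,A_{\ell/w}(E_h)\in[0,1]$. Set
\[
P=\prod_{h,\ell}\bigl(1-A_{1/(4\ell)}(G_{h,\ell})\bigr)^p .
\]
Then $0\le P\le1$. If $x\cap S=\emptyset$, every $F_h$ vanishes and $P=1$.

Now suppose $x$ meets $S\cap J_b$ for some $b$, and $\sum_b|x\cap J_b|\le\Sigma$. Choose $h$ with $e_{J_b,h}(x)=1$, and choose $\ell$ with $\ell\le wE_h<2\ell$. At least $\ell$ of the sets contain more than $h/2$ elements of $x$, so $\ell h\le2\Sigma$. We have $wF_h\ge3/4$ and $E_h\ge\ell/w$. Hence
\[
G_{h,\ell}\ge\frac3{8\ell}\cdot\frac34\ge\frac1{4\ell},
\]
and the corresponding factor of $P$ is at most $4^{-p}\le\beta$.

The degree of $A_{1/(4\ell)}(G_{h,\ell})$ is $O(\sqrt\ell\,(\sqrt h+\sqrt{w/\ell}))=O(\sqrt\Sigma)$, and there are $O(\log^2N)$ pairs $(h,\ell)$. This gives the degree bound. Weight is submultiplicative and the innermost polynomials have weight at most $N$, which gives the weight bound. There are $N^{O(D)}$ monomials of degree at most $D$, so $P$ can be expanded in the stated time.
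\end{proof}

\subsection{Adaptive Factorization}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
\emph{The tree.} We build a tree whose nodes are pairs $(R_0,L)$. The root consists of the set of all data points and $L=[N]$. At each node we apply Lemma~\ref{lm:part}. Call a cell \emph{small} if its value $s$ is at most $\sqrt N$, and \emph{large} otherwise. For each large cell $R$ and each set $L'$ that is admissible for it, we create a child $(R',L')$, where
\[
R'=\{x\in R:|x\cap L'|\le s/2\}.
\]
At a node of depth $j$, all points have $|x\cap L|\le N/2^j$. So the tree has at most $\log N$ levels. By~\eqref{eq:halve} we have $\mu(R')\ge\mu(R)/2$, so we may take $\omega=(\zeta/2)^j$ at depth $j$. Each node has at most $N^{O(p\kappa)}/\zeta$ children. It follows that the size of the tree, the cost of building it, and the inverse tolerance are all bounded by $B(d,\alpha)$.

\emph{The features.} Let $\Sigma$ be a sufficiently large constant times $\sqrt N\log^6N$. Let $D=O(\kappa p\log^5N)$ be the degree that Lemma~\ref{lm:poly} gives for this $\Sigma$. For a small cell $R$ at a node $(R_0,L)$, call the following sets \emph{available}:
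\begin{itemize}
\item the set $L$, and all singletons;
\item for each large cell on the path from the root to $R$, the sets $J\setminus L'$, where $J$ is a cluster of that cell and $L'$ is the admissible set taken by the path.
\end{itemize}
There are $N^{O(p)}$ available sets. The features are the constant $1$ and, for each small cell $R$, the products of $\I[x\in R]$ with the monomials of degree at most $D$ in the variables $\I[i\in x]$ and $e_{J,h}(x)$, with $J$ available. Each small cell contributes $N^{O(pD)}$ features, so the total is bounded by $B(d,\alpha)$.

\emph{The coefficients.} Given $S$, we traverse a subtree. At a visited node $(R_0,L)$ we hold a list $\mathcal J$ of sets, a set $S^\circ\subseteq\bigcup\mathcal J$ of elements already covered, and a set $S'\subseteq L$ of elements still to be covered. At the root, $\mathcal J$ and $S^\circ$ are empty and $S'=S$. Each cell $R$ of the node is processed with its own copy of this state.

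If $R$ is small, we declare it \emph{final}, with $S_R=S^\circ\cup S'$ and with the list $\mathcal J_R$ obtained by appending $L$ to $\mathcal J$. If $R$ is large, we do the following.
\begin{enumerate}
\item If the procedure of Lemma~\ref{lm:cover} rejects $S'$, order the elements of $S'$ and find the shortest prefix that it rejects. This prefix is nonempty, since the empty set is accepted. Let $i$ be its last element. Add $i$ to $S^\circ$, append $\{i\}$ to $\mathcal J$, and replace $S'$ by the part of the prefix before $i$.
\item The procedure now accepts $S'$, and returns $L'$ and $J_1,\dots,J_w$. Append the sets $J_b\setminus L'$ to $\mathcal J$, move the elements of $S'\setminus L'$ to $S^\circ$, and visit the child $(R',L')$.
\end{enumerate}
The set $S^\circ\cup S'$ changes only in the first step, where it can only shrink. The final cells are disjoint. For each of them, $S_R\subseteq S$, and $\mathcal J_R$ is a list of $O(\sqrt N\log^3N)$ available sets that covers $S_R$. Let $P_R$ be the polynomial of Lemma~\ref{lm:poly} for $S_R$ and $\mathcal J_R$, and define
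\[
\wt q_S(x)=1-\sum_{R\text{ final}}\I[x\in R]\,\bigl(1-P_R(x)\bigr).
\]
This is a linear combination of features. Its weight, and the time to compute it, are bounded by $B(d,\alpha)$. It takes values in $[0,1]$, and it equals $1$ whenever $x\cap S=\emptyset$. Hence $q_S\le\wt q_S\le1$.

\emph{The error.} Draw $x\sim\mu$ and follow it down the visited subtree. Given that $x$ reaches a node, consider four events.
\begin{enumerate}
\item $x$ lies in no cell of the node. This has probability at most $3\beta$.
\item $x$ lies in a large cell where a prefix was rejected, and $x$ avoids that prefix. This has probability at most $\beta$.
\item $x$ lies in a large cell and violates the second conclusion of Lemma~\ref{lm:cover}. This has probability at most $2\beta$.
\item $x$ lies in a large cell, but not in the visited child. By~\eqref{eq:halve}, this has probability at most $2\beta$.
\end{enumerate}
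With probability at least $1-8\beta\log N$, none of these happens at any level. Then $x$ lies in a final cell $R$, and $\sum_{J\in\mathcal J_R}|x\cap J|\le\Sigma$. Moreover, if $x$ meets $S$, then it meets $S_R$. Indeed, whenever $S^\circ\cup S'$ shrinks, it retains the rejected prefix, and $x$ meets that prefix. By Lemma~\ref{lm:poly}, $\wt q_S(x)-q_S(x)\le\beta$ for every such $x$. Therefore
\[
\wt q_S(\mu)-q_S(\mu)\le8\beta\log N+\beta\le\alpha .\qedhere
\]
\end{proof}

\subsection{The Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Run the algorithm of Theorem~\ref{thm:fact} with accuracy $\alpha/3$, and let $B$ be the resulting bound. Then estimate each $\phi_j(\mu)$ by a statistical query of tolerance $\alpha/(3B)$, obtaining $y_j$. The summary consists of the tree and the vector $y$. To answer $q$, compute $a_q$ and return $\langle a_q,y\rangle$, truncated to $[0,1]$. If all statistical queries receive valid answers, every marginal is answered within $2\alpha/3$.

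Simulate the statistical queries by Lemma~\ref{lm:sim} with $\delta=\alpha/3$. If invalid answers cause the algorithm to fail or to exceed its resource bounds, answer $0$. The error is at most $2\alpha/3+\delta=\alpha$.
\end{proof}

Each data point enters only one randomizer, so the transcript is $\eps$-differentially private in the central model. This gives Corollary~\ref{cor:central}.

To reduce the number of rounds, we use multiplicative weights as in~\cite{HR10}. Here it matters that the approximations are both bounded and one-sided.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $a=\alpha/(8d)$. The server maintains a distribution $\lambda$ on $\{0,1\}^d$, which is initially uniform. In each round it applies Theorem~\ref{thm:fact} to $\lambda$ with accuracy $a$. This needs no interaction. It then estimates the means of all the features under $\mu$ in one batch, accurately enough to know every $\wt q(\mu)$ within $a$.

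Suppose some estimate differs from $\wt q(\lambda)$ by more than $2a$. Then the server knows a sign $z$ with $z(\wt q(\mu)-\wt q(\lambda))\ge a$. It replaces $\lambda$ by the distribution proportional to $\lambda e^{za\wt q}$. Since $0\le\wt q\le1$, Hoeffding's lemma shows that $\KL(\mu\|\lambda)$ decreases by at least $a^2-a^2/8$. This divergence is initially at most $d\ln2$, so there are $O(d/a^2)=O(d^3/\alpha^2)$ updates.

If there is no such estimate, the server outputs $\lambda$. For every conjunction $q$, we then have
\[
q(\mu)\le\wt q(\mu)\le\wt q(\lambda)+3a\le q(\lambda)+4a .
\]
Splitting on the first falsified literal writes $1-q$ as a sum of at most $d$ conjunctions. Applying the last inequality to each of them gives $q(\mu)\ge q(\lambda)-4da$. So $\lambda$ answers every marginal within $\alpha/2$. Lemma~\ref{lm:sim} with $\delta=\alpha/2$ completes the proof.
\end{proof}

\section{Interactive Local DP: PAC Learning}

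Given the features, learning reduces to convex optimization, as in the $L_1$ regression algorithm of~\cite{KKMS08}.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let the examples be $(x,y)$ with $y\in\{0,1\}$. In the case of conjunctions, put $t=1$. Apply Theorem~\ref{thm:fact} to the law of $x$ with accuracy $\alpha/t$, and let $B$ be the resulting bound. Define
\[
\ell(z,0)=z_+,\qquad\ell(z,1)=(1-z)_+,\qquad\mathcal L(a)=\E\,\ell(\langle a,\phi(x)\rangle,y).
\]
The loss $\ell$ is convex and $1$-Lipschitz in $z$.

If $q$ is a conjunction with the least possible error $\mathrm{opt}$, then $\mathcal L(a_q)\le\mathrm{opt}+\alpha$. If instead $y=q_1(x)\vee\dots\vee q_t(x)$, then $\ell(\sum_kq_k(x),y)=0$, and so $\mathcal L(\sum_ka_{q_k})\le\alpha$. Put $\mathrm{opt}=0$ in this case. Either way, the minimum of $\mathcal L$ over the Euclidean ball of radius $tB$ is at most $\mathrm{opt}+\alpha$.

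Each coordinate of a subgradient of $\mathcal L$ is a statistical query. With tolerance $\alpha/(2tB^{3/2})$, we obtain the subgradient with Euclidean error at most $\alpha/(2tB)$. This changes its inner product with the difference of any two points of the ball by at most $\alpha$. Hence $O(t^2B^3/\alpha^2)$ steps of projected subgradient descent give an average iterate $a$ with $\mathcal L(a)\le\mathrm{opt}+3\alpha$.

Let $k=\lceil1/\alpha\rceil$. For $\vartheta$ uniform in $\{1/k,2/k,\dots,1\}$, the classifier $\I[\langle a,\phi(x)\rangle\ge\vartheta]$ has expected error at most $\mathcal L(a)+\alpha$. We estimate the errors of these $k$ classifiers within $\alpha$ and choose the best, which has error at most $\mathrm{opt}+6\alpha$. Rescaling $\alpha$ gives the SQ bounds, and Lemma~\ref{lm:sim} gives the bounds for the local model.
\end{proof}

\section{Lower Bound for Bounded Factorizations}

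\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $w=\lfloor\sqrt d\rfloor\ge3$, and index $w^2$ of the attributes by $[w]\times[w]$. A string $x\in[w]^w$ represents the data point whose nonzero attributes are the pairs $(j,x_j)$. Let $\mu$ be uniform on these points. A string $y\in[w]^w$ represents the conjunction which says that all attributes $(j,y_j)$ are zero. Thus $q_y(x)=1$ exactly when $x_j\ne y_j$ for all $j$. For independent uniform $x$ and $y$, this event has probability $(1-1/w)^w\in[1/4,1/e]$.

Let $\Gamma=\gamma_2(\wt W)$. Write $\wt W_{q_y,x}=\langle a(y),b(x)\rangle$, where $\|a(y)\|_2\le\Gamma$ and $\|b(x)\|_2\le1$. Let $z_0=-1/(w-1)$. For $z\in[z_0,1]$, the function
\[
K_z(x,y)=\prod_{j=1}^w\bigl(1+z(w\,\I[x_j=y_j]-1)\bigr)
\]
is a probability density with respect to the uniform distribution on pairs. So $F(z)=\E_{x,y}K_z(x,y)\wt W_{q_y,x}$ lies in $[0,1]$. The density $K_0$ is uniform, and $K_{z_0}$ is uniform conditioned on $q_y(x)=1$. The accuracy assumption therefore gives
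\[
F(0)\le1/e+0.01\le0.38,\qquad F(z_0)\ge1-4\cdot0.01=0.96 .
\]

The kernel $K_z$ is a tensor product of operators that fix constants and multiply functions of mean zero by $z$. Let $a^{=k}$ and $b^{=k}$ be the components of degree $k$ in the corresponding orthogonal decomposition. Then $F(z)=\sum_kf_kz^k$, where $f_k=\E_x\langle a^{=k}(x),b^{=k}(x)\rangle$. By Cauchy--Schwarz, $\sum_k|f_k|\le\Gamma$.

Truncate $F$ at degree $D=\lceil\log(10\Gamma)\rceil$. On $[z_0,1/2]$, this changes it by at most $0.1$. On that interval the truncated polynomial takes values in $[-0.1,1.1]$, so Markov's inequality for polynomials bounds its derivative by $2.4D^2$. It also changes by at least $0.38$ between $z_0$ and $0$. Hence $2.4D^2\ge0.38(w-1)$, and $\log\Gamma=\Omega(\sqrt w)=\Omega(d^{1/4})$.
\end{proof}

\renewcommand\thesubsection{\Alph{subsection}}
\section*{Appendix}
\setcounter{subsection}{0}

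\subsection{Regular partitions}\label{ap:part}

\begin{proof}[Proof of Lemma~\ref{lm:part}]
We will condition only on sets of measure at least $\zeta\omega$. For such a set, two statistical queries of tolerance $\xi\zeta\omega/4$ give any conditional probability within $\xi$.

We extract cells one at a time. Let $R^*$ be the part of $R_0$ that is not yet covered. Estimate $\mu(R^*)/\mu(R_0)$, and stop if the estimate is at most $2\beta$. The true ratio is at most $3\beta$ if we stop, and at least $\beta$ if we continue. In the latter case, estimate the law of $|x\cap L|$ on $R^*$, and choose the value $s$ with the largest estimate. Its true probability is at least $N^{-2}$. Put $R=\{x\in R^*:|x\cap L|=s\}$. If $s\le\sqrt N$, output $R$. Otherwise, let $m$ be uniform on $L$, and repeat the following step.

Obtain a table for the law $\nu$ of $x\cap L$ given $x\in R$. For each $C$ with $|C|\le r$ and $\wt\nu[C]\ge N^{-4r}/2$, let $m^C$ be the distribution proportional to $\wt\nu_C(i)+3N^{-3}$. By~\eqref{eq:table}, these weights are at least $\nu_C(i)+2N^{-3}$ and sum to at most $1+4N^{-2}$. So $m^C$ is a model, and $\KL(\nu_C\|m^C)\le4N^{-2}$. Put
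\[
\Delta_C(i)=\ln\frac{m^C(i)}{m(i)},\qquad G_C=\sum_i\wt\nu_C(i)\Delta_C(i).
\]
Since $|\Delta_C|\le3\ln N$, the computable number $G_C$ is within $N^{-2}$ of $\E_{\nu_C}\Delta_C$. Search for $j\in\{1,u\}$ and a tuple $C$ such that
\[
|C|\le jp,\qquad\wt\nu[C]\ge N^{-4jp}/2,\qquad G_C\ge j/(2\kappa).
\]

If there is no such pair, output the cell $R$ with its model and table. Every $C$ to which Definition~\ref{def:reg} applies then satisfies
\[
\KL(\nu_C\|m)=\KL(\nu_C\|m^C)+\E_{\nu_C}\Delta_C\le5N^{-2}+j/(2\kappa)\le j/\kappa ,
\]
so $(\nu,m)$ is regular.

If there is such a pair, let $\Delta(x)=\frac1s\sum_{i\in x\cap L}\Delta_C(i)$. Given that $x\in R$ and that $x$ contains $C$, the mean of $\Delta(x)$ is $\E_{\nu_C}\Delta_C\ge j/(3\kappa)$. Since $\Delta(x)\le3\ln N$, the conditional probability that $\Delta(x)\ge j/(6\kappa)$ is at least $1/(18\kappa\ln N)\ge4/N$. Replace $R$ by $\{x\in R:\Delta(x)\ge j/(6\kappa)\}$, replace $m$ by $m^C$, and repeat the step. Because $\nu[C]\ge N^{-4jp}/4$, this keeps at least an $N^{-5jp}$ fraction of $\mu(R)$.

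For any $x$ in the current set $R$, consider the quantity $\frac1s\sum_{i\in x\cap L}\ln m(i)$. It was initially at least $-\ln N$, it is never positive, and each update has increased it by at least $j/(6\kappa)$. So the values of $j$ used in the updates sum to at most $6\kappa\ln N$. The loop therefore ends, with
\[
\mu(R)\ge\beta N^{-2}N^{-30p\kappa\ln N}\mu(R_0)=\zeta\mu(R_0).
\]
It follows that at most $1/\zeta$ cells are extracted, each using $N^{O(r)}$ statistical queries and operations. The cell of a point $x\in R_0$ is the first one whose size condition and threshold conditions $x$ satisfies.
\end{proof}

\subsection{Simulating statistical queries}\label{ap:sim}

\begin{proof}[Proof of Lemma~\ref{lm:sim}]
Put the users in a uniformly random order. Give each query $f$ to the next $b=O(\log(2T/\delta)/(\eps\tau)^2)$ users. A user holding $x$ sends a bit $y\in\{\pm1\}$ with mean $f(x)\tanh(\eps/2)$. This is $\eps$-differentially private. The answer to the query is the average of $y/\tanh(\eps/2)$ over the batch.

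Consider a fixed dataset with $n\ge4Tb/\tau$. Given the past, the next user is uniform among the unused ones. Their empirical distribution is within total variation distance $Tb/n\le\tau/4$ of $\mu$. So the conditional mean of each term is within $\tau/2$ of $f(\mu)$. For independently drawn users it is exactly $f(\mu)$. Each term has absolute value $O(1/\eps)$, so by Azuma's inequality each answer is valid with probability at least $1-\delta/T$. A union bound completes the proof.
\end{proof}

\end{document}
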